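# Quickest Change-Point Detection With Almost Dark Quantum Probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver that only watches the output of a quantum channel detects a change with delay about $\log\gamma/D$. Here $\gamma$ is the mean time to a false alarm and $D$ is the relative entropy of the two output states. We show that a probe with only $\gamma^{-a}$ photons per mode can shorten this delay by a constant factor. For a thermal-loss channel whose output changes to a displaced thermal state, we determine the optimal delay to first order for every $a>0$. The optimum is over all transmitters that use no feedback and may send a noiseless idler to the receiver. The answer has a closed form for a change of loss at constant noise, observed with a laser pilot. A gain exists for some $a$ exactly when the mean field changes or the noise rises above an explicit threshold. For $a<1$ the gain is at most $1/a$, and low-loss channels approach this factor. For finite-dimensional channels with an invertible pre-change output, we give a necessary and sufficient condition for a gain.

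## I. Introduction

Quickest change-point detection asks how soon a change in a data stream can be announced when false alarms must be rare. Classically, Page's CUSUM rule is asymptotically optimal, and its delay is $\log\gamma$ divided by a Kullback–Leibler divergence [1]–[3].

Fanizza, Hirche and Calsamiglia [4] showed that the delay for a change from a finite-dimensional state $\rho$ to a state $\sigma$ is $\log\gamma/D(\sigma\|\rho)$. John, Gagatsos and Bash [5] extended the QUSUM strategy of [4] to continuous-variable states and proposed this delay as the benchmark for monitoring optical links. We call it the *passive limit*, because the light entering the link is fixed.

A link also has a transmitter. Guha, John, Gong and Basu [6] found that weak entanglement spread over many laser pulses speeds up homodyne detection of a change in loss. Their scheme adds few photons per pulse, but it needs a fixed amount of squeezing in every block. Channel discrimination with a fixed energy budget is studied in [7], [8]. Without a budget, the finite-dimensional Stein exponent is the regularized channel relative entropy [9], for which a strong converse is now known [10]–[12].

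We ask whether the passive limit survives a far smaller perturbation: $\gamma^{-a}$ added photons per mode. With probability tending to one, such a transmitter adds no photon at all between the change and the alarm. It is useless for classical channels. Interaction-free measurement [13] does not apply either, since it needs repeated passes through the object.

The passive limit nevertheless fails. A false alarm is a rare event with a small amplitude, and a component of the probe with a small amplitude can cancel it by interference. The receiver can then decide on fewer samples. We determine exactly how much time this saves.

Section II defines the problem and Section III states the results. Section IV collects facts about the channel. Sections V and VI prove achievability and optimality, and Section VII concludes. The Appendix treats the variational problem and finite-dimensional channels.

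## II. Change-Point Detection Problem

The channel is $\mathcal N_0$ at steps $k\le\nu$ and $\mathcal N_1$ at steps $k>\nu$. At step $k$ the transmitter emits from its quantum memory a mode $A_k$, which enters the channel, and an idler, which reaches the receiver unchanged. The transmitter receives no feedback. The receiver applies an arbitrary instrument to everything it holds, records a discrete outcome $X_k$, and decides whether to stop.

Let $T$ be the alarm time and $P_\nu$ the law for change point $\nu$, with $\nu=\infty$ meaning no change. As in [4], [5], the delay is
$$
\sup_{\nu\ge0}\ \sup_{\mathbf x^\nu}\ \mathbb E_\nu[T-\nu\mid T>\nu,\ \mathbf X^\nu=\mathbf x^\nu],
$$
taken over conditions of positive probability.

A scheme has *budget* $E$ if, for all $k>\nu\ge0$, the mean photon number of $A_k$ under $P_\infty$, given $T>\nu$, is at most $E$. The conditioning excludes schemes that usually stop at once and otherwise use bright light. Let $\bar\tau^\star(\gamma,E)$ be the infimum of the delay over schemes with budget $E$ and $\mathbb E_\infty T\ge\gamma$. Put
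$$
\rho=\mathcal N_0(|0\rangle\langle0|),\qquad \sigma=\mathcal N_1(|0\rangle\langle0|),\qquad D=D(\sigma\|\rho).
$$
We assume $\sigma\ne\rho$. Logarithms are natural.

**The optical model.** The channel $\mathcal N_0$ is a thermal-loss channel with transmissivity $\eta\in(0,1)$, and $\rho$ is thermal with mean photon number $N_0>0$. The channel $\mathcal N_1$ is any channel for which $\sigma$ is a thermal state of mean photon number $N_1>0$, displaced by $\Delta\in\mathbb C$.

This includes a link that carries a laser pilot of amplitude $\alpha$. We absorb the pilot into the channel and let the receiver remove the displacement $\sqrt\eta\,\alpha$. A change of transmissivity to $\eta_1$ then gives $\Delta=(\sqrt{\eta_1}-\sqrt\eta)\alpha$. As in [6], the budget counts the photons added to the pilot.

## III. Results

For the optical model, define
$$
s^2=\frac{N_0}{N_0+1},\quad r^2=1-\frac{\eta}{N_0+1},\quad t_0=\frac{\sqrt\eta}{N_0+1},\quad \beta=\log\frac{r^2}{s^2},\quad \ell(t)=\frac{t-t_0}{rs}.
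$$
Let $g(N)=(N+1)\log(N+1)-N\log N$ and
$$
d(y)=-\log(1-y)-N_1\log y-g(N_1),\qquad 0<y<1 .
$$
This is the divergence of the geometric law of mean $N_1$ from the geometric law of ratio $y$. We have $D=d(s^2)-|\Delta|^2\log s^2$.

Define two convex functions of $t\in\mathbb C$:
$$
u_0(t)=\min_{0<y\le1-|t|^2}d(y),\qquad u_1(t)=d(s^2)-(N_1+1)\log(1-|\ell(t)|^2).
$$
They equal $+\infty$ for $|t|\ge1$ and for $|\ell(t)|\ge1$, respectively.

Let $\omega_\theta$ be harmonic measure on the boundary of the strip $0<\operatorname{Re}z<1$, seen from $\theta\in(0,1)$. The left edge has mass $1-\theta$ and the right edge has mass $\theta$. Set
$$
\Psi_{\rm th}(\theta)=\min_t\int u_{\operatorname{Re}z}(t(z))\,d\omega_\theta(z),\qquad
\chi(\theta)=\log\frac{e^{\beta\theta}-\eta}{1-\eta},\tag{1}
$$
where $t$ ranges over bounded analytic functions on the strip. Finally, put
$$
\Psi=\Psi_{\rm th}+|\Delta|^2\chi,\qquad
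C(a)=\sup_{0<\theta<1}\frac{\Psi(\theta)}{\theta+(1-\theta)a}.\tag{2}
$$

**Theorem 1 (Achievability).** *In the optical model, for every $a>0$,*
$$
\bar\tau^\star(\gamma,\gamma^{-a})\le(1+o(1))\frac{\log\gamma}{C(a)}\quad\text{as }\gamma\to\infty .
$$

**Theorem 2 (Optimality).** *In the optical model, for every $a>0$,*
$$
\bar\tau^\star(\gamma,\gamma^{-a})\ge(1-o(1))\frac{\log\gamma}{C(a)}\quad\text{as }\gamma\to\infty .
$$

The next theorem compares $C(a)$ with the passive rate $D$.

**Theorem 3 (Size of the gain).** *In the optical model, let $N_*=(N_0+1)^2/\eta-1$.*

1. *There is $a_*\in[0,1)$ such that $C(a)>D$ for $a<a_*$ and $C(a)=D$ for $a\ge a_*$. Moreover, $a_*>0$ if and only if $\Delta\ne0$ or $N_1>N_*$.*
2. *If $N_1\le N_*$, then $\Psi_{\rm th}(\theta)=\theta\,d(s^2)$ and $a_*=|\Delta|^2(\chi(1)-\chi'(1))/D$.*
3. *For $0<a<1$ we have $C(a)\le D/a$. If $\eta\to1$ with $\beta$, $N_1$ and $\Delta$ fixed, then $C(a)/D\to1/a$.*

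In particular, a change of loss at constant noise has the rate
$$
C(a)=|\Delta|^2\sup_{0<\theta<1}\frac{1}{\theta+(1-\theta)a}\,\log\frac{\big(1+\frac{1-\eta}{N_0}\big)^{\theta}-\eta}{1-\eta}.
$$
For $\eta=0.9$ and $N_0=N_1=0.1$, this gives $a_*\approx0.47$ and $C(0.1)\approx1.36\,D$. As $a\to0$, the rate tends to about $2.89\,D$.

The effect is not confined to Gaussian channels. For finite-dimensional systems, let $|0\rangle$ be any unit input vector, and let the photon number be any observable $\hat n\ge 1-|0\rangle\langle0|$ with $\hat n|0\rangle=0$.

**Theorem 4 (General channels).** *Let $\mathcal N_0,\mathcal N_1$ be finite-dimensional, with $\rho$ invertible. Put $L_\varphi=\mathcal N_0(|\varphi\rangle\langle0|)\rho^{-1}$ and $\sigma_y=\rho^{iy/2}\sigma\rho^{-iy/2}$. If*
$$
\operatorname{Tr}L_\varphi\sigma_yL_\varphi^\dagger\le\|\varphi\|^2\quad\text{for all input vectors }\varphi\text{ and all }y\in\mathbb R,\tag{3}
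$$
*then $\bar\tau^\star(\gamma,\gamma^{-a})\sim\log\gamma/D$ for every $a>0$. Otherwise, for some $a>0$,*
$$
\limsup_{\gamma\to\infty}\ \bar\tau^\star(\gamma,\gamma^{-a})/\log\gamma<1/D .
$$

Condition (3) holds for a classical channel with input letter $0$, since then $L_\varphi=0$ for $\varphi\perp|0\rangle$. It fails as soon as $\operatorname{Tr}\sigma L_\varphi\ne0$ for one such $\varphi$.

Both halves of the optical result use complex interpolation in the spirit of Calderón [14]. For achievability, Poisson's formula splits the passive test into a part of small norm and a part that almost never fires before the change. For optimality, we continue the alarm amplitude analytically in the transmissivity, an idea akin to the polynomial method [15]. Neither proof uses the theorems of [5].

## IV. The Channel and the Variational Problem

The channel $\mathcal N_0$ is pure loss followed by quantum-limited amplification [16]. It therefore has a dilation $V$ with two environment modes. For a vector $x\in\mathbb C^m$ of coherent amplitudes,
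$$
V^{\otimes m}e^{x\cdot \hat a^\dagger}|0\rangle=(1-s^2)^{m/2}\exp\big(t_0\,x\cdot b^\dagger+r\,x\cdot e^\dagger+s\,b^\dagger\!\cdot f^\dagger\big)|0\rangle.\tag{4}
$$
Here $\hat a$, $b$ and $e,f$ are the annihilation operators of input, output and environment. The channel $\mathcal N_0^{\otimes m}$ commutes with linear interferometers, so we may use any orthonormal basis of temporal modes.

Write $(m)_j=m(m+1)\cdots(m+j-1)$ and $d_{m,j}=(m)_j/j!$. Then
$$
P_{m,y}(k)=d_{m,k}(1-y)^my^k
$$
is the law of the total photon number of $m$ thermal modes.

For two groups of $m$ modes, let $K_+=\sum_i c_i^\dagger b_i^\dagger$ and $K_-=K_+^\dagger$. If $v$ has no photon in one group and $k$ photons in the other, the commutation relations give
$$
K_-K_+^jv=j(m+k+j-1)K_+^{j-1}v,\qquad \|K_+^jv\|^2=j!\,(m+k)_j\|v\|^2.\tag{5}
$$
Thus $\Phi_j=K_+^j|0\rangle/(j!\sqrt{d_{m,j}})$ is a unit vector. It is maximally entangled on the $j$-photon subspaces.

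We will treat the mode that carries the mean field separately from the others. For $\mathbf t=(t,t')$ and $i=0,1$, put
$$
U_i(\mathbf t)=u_i(t)+|\Delta|^2v_i(t'),\qquad v_0(t')=-\log(1-|t'|^2),\qquad v_1(t')=-\log\big[s^2(1-|\ell(t')|^2)\big].
$$
These functions are convex and nonnegative on
$$
\mathcal D_0=\{|t|,|t'|<1\},\qquad \mathcal D_1=\{|\ell(t)|,|\ell(t')|<1\},
$$
respectively. Since $t_0=\sqrt{(1-r^2)(1-s^2)}$, we have $t_0+rs\le1$, so $\mathcal D_1\subseteq\mathcal D_0$. The conjugates
$$
U_i^*(p,p')=\sup_{\mathbf t\in\mathcal D_i}\big[2\operatorname{Re}(pt+p't')-U_i(\mathbf t)\big]
$$
are Lipschitz on $\mathbb C^2$. Inside an integral against $\omega_\theta$, an omitted index is $\operatorname{Re}z$.

**Lemma 1.** *Let $0<\theta<1$ and $\mu>0$.*

*(a) There is a bounded analytic $\mathbf t$ on the strip with $\int U(\mathbf t)\,d\omega_\theta<\Psi(\theta)+\mu$, whose boundary values on $\operatorname{Re}z=i$ lie in a compact subset of $\mathcal D_i$ for $i=0,1$.*

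*(b) There is a bounded analytic $\mathbf p=(p,p')$ with $\mathbf p(\theta)=0$ and $\int U^*(\mathbf p)\,d\omega_\theta<-\Psi(\theta)+\mu$. If $\Delta=0$, we may take $p'=0$.*

The proof is in Appendix A.

## V. Proof of Achievability (Theorem 1)

Fix $0<R<C(a)$, a positive integer $M$ and $\delta\in(0,1)$. Let $n$ be the least multiple of $M$ with $nR\ge\log\gamma$, and let $\varepsilon=\gamma^{-a}/n$. All limits are taken as $\gamma\to\infty$.

### A. A test on one window

Cut time into segments of $n/M$ steps. A *window* consists of $M$ consecutive segments. Its *mean mode* is $\bar b=n^{-1/2}\sum_i b_i$. Its $n-M$ *bulk modes* are those orthogonal to all segment averages. The remaining $M-1$ modes are left in the vacuum and ignored.

Let $H$ and $H'$ count the output photons in the bulk and in the mean mode. With $q(x)=\min\{1,\max\{0,2-|x|\}\}$, define the passive test operator
$$
Q=Q(H,H')=q\Big(\frac{H-nN_1}{n^{2/3}}\Big)\,q\Big(\frac{H'-n|\Delta|^2}{n^{2/3}}\Big).
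$$
The probe is the signal–idler state
$$
\psi=\sum_{j,j'\ge0}\sqrt{\pi_{jj'}}\;\Phi_j^{\rm bulk}\otimes\Phi_{j'}^{\rm mean},\qquad
\pi_{jj'}=\frac{\varepsilon}{(1+j)^3(1+j')^3}\ \text{ for }(j,j')\ne(0,0),\tag{6}
$$
with $\pi_{00}$ fixed by normalization. Its mean number of signal photons is at most $2\varepsilon$. Below, $\langle0|_I$ denotes the vacuum bra of the idler.

**Lemma 2.** *For large $\gamma$ there is an operator $S$ from idler and outputs to outputs such that*
$$
\|S-Q\langle0|_I\|\to0,\qquad \|SV^{\otimes n}\psi\|^2\le1/\gamma .
$$

*Proof.* Consider one group of $m$ modes, and let $K_\pm$ pair the idler with the output. Let $\Pi_k$ project on $k$ output photons, and put
$$
F_k(x)=\sum_{j\ge0}\frac{x^j\sqrt{d_{m,j}}}{j!\,(m+k)_j}\,\Pi_k\langle0|_IK_-^j .
$$
This is a weighted form of the Barut–Girardello coherent states [17].

The terms of $F_k(x)$ act on orthogonal subspaces. By (5), their squared norms sum to
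$$
\sum_j\frac{|x|^{2j}}{j!^2}\,\frac{(m)_j}{(m+k)_j}.\tag{7}
$$
Next, (4) and (5) give the following identity of power series in $x$:
$$
\sum_jF_k(x)V^{\otimes m}\Phi_j=e^{xt_0}\sqrt{P_{m,s^2}(k)}\,\sum_l\frac{(xrs)^l}{l!\,(m+k)_l}(e^\dagger\!\cdot f^\dagger)^l\,\Phi_k^{bf}.
$$
To see this, note that the factors $\sqrt{d_{m,j}}$ turn $\sum_jV^{\otimes m}\Phi_j$ into (4), with the coherent amplitudes replaced by idler creation operators. By (5), the operator $\sum_j x^j\Pi_k\langle0|_IK_-^j/(j!(m+k)_j)$ is a left eigenvector of $K_+$ with eigenvalue $x$. This produces $e^{xt_0}$. On the remaining exponential, $K_-$ acts as $rs\,e^\dagger\!\cdot f^\dagger$.

By (5) again, this vector has squared norm
$$
P_{m,s^2}(k)\,e^{2t_0\operatorname{Re}x}\sum_l\frac{|xrs|^{2l}}{l!^2}\,\frac{(1)_l}{(m+k)_l}.\tag{8}
$$
The ratio $(\alpha)_j/(\alpha+\alpha')_j$ is the $j$-th moment of the beta law with parameters $\alpha,\alpha'$. Also $\sum_j z^{2j}/j!^2\le e^{2z}$ for $z\ge0$. Hence, for $\alpha,\alpha'\ge1$,
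$$
\sum_j\frac{|x|^{2j}}{j!^2}\frac{(\alpha)_j}{(\alpha+\alpha')_j}\le\sup_{0<y<1}e^{2|x|\sqrt y}\;\frac{y^{\alpha-1}(1-y)^{\alpha'-1}}{B(\alpha,\alpha')}.\tag{9}
$$

Now combine the two groups:
$$
G(\mathbf p)=\sum_{k,k'}Q(k,k')\,\big[F_k^{\rm bulk}(np)\otimes F_{k'}^{\rm mean}(np')\big]\,\pi^{-1/2},
$$
where $\pi^{-1/2}$ multiplies the idler sector $(j,j')$ by $\pi_{jj'}^{-1/2}$. The sum has polynomially many terms, all with $k=nN_1+o(n)$ and $k'=n|\Delta|^2+o(n)$.

Apply (9) and Stirling's formula.

- In (7), the beta density has exponential rate $d(1-y)\ge u_0(\sqrt y)$ for the bulk and $|\Delta|^2v_0(\sqrt y)$ for the mean mode.
- In (8), its rates are $-(N_1+1)\log(1-y)$ and $-|\Delta|^2\log(1-y)$. The factors $P_{m,s^2}$ have rates $d(s^2)$ and $-|\Delta|^2\log s^2$. With $y=|\ell|^2$, these add up to $u_1$ and $|\Delta|^2v_1$.
- If $\Delta=0$, we take $p'=0$, and the factors of the mean mode are at most one.

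For every $\kappa>0$ we also have $\pi_{jj'}^{-1}\le C_\kappa\varepsilon^{-1}(1+\kappa)^{2(j+j')}$. Since $U_0^*$ is Lipschitz and $\varepsilon^{-1}\le ne^{naR}$, we obtain, uniformly for bounded $\mathbf p$,
$$
\|G(\mathbf p)\|^2\le e^{n(U_0^*(\mathbf p)+aR+o(1))},\qquad
\|G(\mathbf p)V^{\otimes n}\psi\|^2\le e^{n(U_1^*(\mathbf p)+o(1))}.\tag{10}
$$

Choose $\theta$ with $\Psi(\theta)>(\theta+(1-\theta)a)R$. Let $\lambda=U_0^*(\mathbf p)+aR$ on the left edge and $\lambda=U_1^*(\mathbf p)+R$ on the right edge. By Lemma 1(b), we can choose $\mathbf p(z)$ so that $\int\lambda\,d\omega_\theta=-\mu<0$.

Let $h$ be analytic on the strip, with $h(\theta)=0$ and $\operatorname{Re}h$ equal to the bounded harmonic extension of $\lambda+\mu$. Poisson's formula gives
$$
\pi_{00}^{-1/2}Q\langle0|_I=G(0)=\int e^{-nh(z)/2}\,G(\mathbf p(z))\,d\omega_\theta(z).
$$
Define $S$ as the integral over the right edge. By (10), the integral over the left edge has squared norm at most $e^{-n(\mu-o(1))}$. Likewise, $\|SV^{\otimes n}\psi\|^2\le e^{-n(R+\mu-o(1))}\le1/\gamma$. ∎

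### B. Overlapping windows

The probe must be coherent over a whole window, and the change point is unknown. Disjoint windows could double the delay, so we use all windows at once.

*Transmitter.* For each window $w$, prepare a copy of $\psi$ in private registers. Call $w$ *dark* if its idler is in the vacuum and *lit* otherwise. These properties are used only as coherent controls.

The channel inputs start in the vacuum. Swap the signal register of $w$ with the inputs in $w$, controlled on $w$ being lit and every earlier window that overlaps $w$ being dark. These gates commute, because two overlapping windows never both swap. The transmitter performs them ahead of time and delivers each idler when its window begins.

Let $P_w$ project on the event that all other windows overlapping $w$ are dark. On this event, the idler and inputs of $w$ are exactly in the state $\psi$.

*Receiver.* At the end of $w$, raise the alarm with the effect
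$$
\Lambda_w=(1-\delta)P_wS_w^\dagger S_w,
$$
and otherwise continue with the Kraus operator $Y_w=\sqrt{1-\Lambda_w}$. Nothing else is recorded. For large $\gamma$ we have $\Lambda_w\le1-\delta/2$. Hence, with $k_0=\max\{0,k-3n\}$, under every law,
$$
P(T>k\mid T>k_0)\ge c:=(\delta/2)^{3M+1}.\tag{11}
$$
The event $T>k_0$ depends only on the registers of windows that begin by time $k_0+n$. It is therefore independent of the idler photon numbers of all windows that begin after $k-n$.

*Budget.* An input after time $k$ lies in at most $M$ windows, all beginning after $k-n$. Its photon number is at most the sum of their idler photon numbers. By (11), its mean given $T>k$ is at most $2M\varepsilon/c$. This is below $\gamma^{-a}$ for large $\gamma$.

*False alarms.* We use a form of the quantum union bound [18]. Let $\Omega$ purify the undisturbed state of all idlers and outputs, up to a finite horizon, when there is no change. Lemma 2 gives $\langle\Omega|\Lambda_w|\Omega\rangle\le1/\gamma$.

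For $0\le Y\le1$ we have $Yv-\Omega=Y(v-\Omega)-(1-Y)\Omega$. Convexity of the square, applied in the spectral representation of $Y$, gives
$$
\|Yv-\Omega\|^2\le\|v-\Omega\|^2+\langle\Omega|(1-Y)|\Omega\rangle .
$$
Since $1-Y_w\le\Lambda_w$, the vector that survives the first $\lfloor\gamma/4\rfloor$ tests lies within $1/2$ of $\Omega$. The survival probability is thus at least $1/4$. Tests are $n/M$ steps apart, so $\mathbb E_\infty T\ge\gamma$ for large $\gamma$.

*Delay.* Fix $k\ge\nu$ and let $w$ be the first window beginning after $k$. Now let $\Omega$ purify the state under $P_\nu$ given $T>k_0$, with the later tests not yet applied. Let $Y$ be the product of the $O(M)$ Kraus operators of the tests after $k_0$ that precede the test of $w$. We claim that, uniformly in $k$ and $\nu$,
$$
\Lambda_wY\Omega=(1-\delta)Y\Omega+o(1).\tag{12}
$$

By Lemma 2, we may replace every $S$ by $Q\langle0|_I$. By independence, we may replace $\Omega$ by its component $\Omega_0$ in which $w$ and all windows overlapping it are dark. Both replacements cost $o(1)$. In $\Omega_0$ the outputs in $w$ are in the state $\sigma^{\otimes n}$.

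After the replacement, $Y$ commutes with all idler photon numbers and with $H_w$, because bulk counts are sums of counts in single segments. So $H_w$ remains concentrated within $O(\sqrt n)$ of $nN_1$.

As a function of $H'_{w'}$, each factor $Y_{w'}$ has Lipschitz constant $O(n^{-2/3})$ and is constant beyond $O(n)$. Therefore $\|[\bar b_w,Y_{w'}]\|=O(n^{-1/6})$, and
$$
\|(\bar b_w-\sqrt n\,\Delta)Y\Omega_0\|=O(1).
$$
Thus $Y\Omega_0$ is within $o(1)$ of the subspace where the mode $\bar b_w-\sqrt n\,\Delta$ has at most $n^{1/6}$ photons. On that subspace, $H'_w-n|\Delta|^2$ has norm $O(n^{7/12})=o(n^{2/3})$. Hence $Q_wY\Omega_0=Y\Omega_0+o(1)$, which proves (12).

By (11) and (12),
$$
P_\nu(T>k+n+n/M\mid T>k)\le\delta+o(1)
$$
for all $k\ge\nu$. The delay is therefore at most $n(1+1/M)/(1-\delta-o(1))$. Letting $M\to\infty$, $\delta\to0$ and $R\to C(a)$ completes the proof. ∎

## VI. Proof of Optimality (Theorem 2)

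Fix $R>C(a)$ and put $n=\lfloor\log\gamma/R\rfloor$. Consider any scheme with budget $\gamma^{-a}$ and $\mathbb E_\infty T\ge\gamma$.

### A. Reduction to one window

As in [3], there is $\nu$ with
$$
P_\infty(T\le\nu+n\mid T>\nu)\le n/\gamma .
$$
Otherwise we would have $\mathbb E_\infty T\le n\sum_{j\ge0}P_\infty(T>jn)<\gamma$. It suffices to show that
$$
P_{\rm det}:=P_\nu(T\le\nu+n\mid T>\nu)\to0,
$$
since the delay is at least $n(1-P_{\rm det})$.

There is no feedback. Given $T>\nu$, the next $n$ inputs, their idlers and the receiver's memory therefore have a purification $\psi$ that is the same under both laws. An alarm within $n$ steps is a single effect $\Lambda$. The budget gives
$$
\psi=|0\rangle\otimes\psi_0+\psi',\qquad\|\psi'\|^2\le n\gamma^{-a},\qquad\|\Lambda^{1/2}V^{\otimes n}\psi\|^2\le n/\gamma.\tag{13}
$$
In particular, $P_{\rm det}=\operatorname{Tr}\Lambda(\sigma^{\otimes n}\otimes|\psi_0\rangle\langle\psi_0|)+o(1)$.

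### B. An analytic alarm amplitude

For $m$ modes and $|t|<1$, define $W_k(t)$ by
$$
W_k(t)\,e^{x\cdot\hat a^\dagger}|0\rangle=e^{t\,x\cdot b^\dagger}\,\Phi_k^{bf}.
$$
Its value on the vacuum does not depend on $t$. We need two bounds.

First, let $0<y\le1-|t|^2$. The operator $\sum_k\sqrt{P_{m,y}(k)}\,W_k(t)$ is a contraction. Indeed, it multiplies the $j$-photon input sector by $(t/\sqrt{1-y})^j$ and then applies the isometry of a quantum-limited amplifier. Its terms have orthogonal ranges, so
$$
\|W_k(t)\|^2\le1/P_{m,y}(k).\tag{14}
$$

Second, let $|\ell(t)|<1$. By (4), $W_k(t)=X_k(t)V^{\otimes m}$, where
$$
X_k(t)=P_{m,s^2}(k)^{-1/2}\,\Pi_k^{f}\,\langle0|_e\exp\big(\ell(t)\,e\cdot f\big)
$$
acts on the environment alone. Applying (5) to the adjoint gives
$$
\|X_k(t)\|^2=P_{m,s^2}(k)^{-1}(1-|\ell(t)|^2)^{-(m+k)}.\tag{15}
$$

In $\sigma^{\otimes n}$, the mean mode is displaced by $\sqrt n\,\Delta$, and the other $n-1$ modes are thermal and independent of it. So $\sigma^{\otimes n}$ has a purification $\sum_{k,k'}Z_{kk'}(\Phi_k\otimes\Phi_{k'})$, where the $Z_{kk'}$ are contractions on the purifying modes. Keep only the terms with $|k-nN_1|\le n^{2/3}$ and $|k'-n|\Delta|^2|\le n^{2/3}$. This changes the vector by $o(1)$. Summing over these terms, define
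$$
\Xi(\mathbf t)=\Lambda^{1/2}\sum_{k,k'}Z_{kk'}\big[W_k(t)\otimes W_{k'}(t')\big]\psi .
$$
This vector is analytic on $\mathcal D_0$. Let $\xi$ be the same expression with $|0\rangle\otimes\psi_0$ in place of $\psi$. It is independent of $\mathbf t$, and $\|\xi\|^2=P_{\rm det}+o(1)$.

In (14), take the minimizer $y$ from the definition of $u_0$ for the thermal modes, and $y=(1-|t'|^2)(1-1/n)$ for the mean mode. Then (13)–(15) give, uniformly on compact subsets,
$$
\|\Xi-\xi\|^2\le e^{n(U_0-aR+o(1))}\ \text{ on }\mathcal D_0,\qquad
\|\Xi\|^2\le e^{n(U_1-R+o(1))}\ \text{ on }\mathcal D_1.\tag{16}
$$

### C. A path along which the amplitude is almost constant

Let $4\mu=\min\{a,1\}(R-C(a))$. Call a function $\mathbf t(z)$ *good at $\theta$* if it has the compactness property of Lemma 1(a) and
$$
\int U(\mathbf t)\,d\omega_\theta<(\theta+(1-\theta)a)R-3\mu .
$$
By (2) and Lemma 1(a), every $\theta$ has a good function. A function that is good at $\theta$ is good at nearby points. The functions that are good at $\theta$ form a convex set.

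Choose $0<\theta_-<\theta_+<1$ with $\theta_-R\le\mu$ and $(1-\theta_+)aR\le\mu$. By compactness there are points $\theta_-=\theta_0<\dots<\theta_J=\theta_+$ and functions $\mathbf t_j$ that are good throughout $[\theta_{j-1},\theta_j]$. Join the arcs $\mathbf t_j([\theta_{j-1},\theta_j])$ by the straight segments from $\mathbf t_j(\theta_j)$ to $\mathbf t_{j+1}(\theta_j)$.

This gives a path of finite length in $\mathcal D_0$, independent of $n$. Every point on it has the form $\mathbf t(\theta)$, where $\mathbf t$ is good at $\theta$ and has boundary values in fixed compact sets.

On those sets, (16) and Cauchy's estimate with a small fixed radius give
$$
\|\nabla\Xi\|^2\le e^{n(U_0-aR+\mu)}\quad\text{and}\quad\|\nabla\Xi\|^2\le e^{n(U_1-R+\mu)},
$$
respectively, for large $n$. Here we used that $\xi$ is constant. Since $\log\|\nabla\Xi(\mathbf t(z))\|$ is subharmonic and bounded above, $\|\nabla\Xi\|^2\le e^{-2n\mu}$ along the whole path.

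At the start of the path, use the first bound of (16) on the left edge and $\|\Xi-\xi\|^2\le e^{n(U_1+\mu)}$ on the right edge. Subharmonicity gives
$$
\|\Xi(\mathbf t_1(\theta_-))-\xi\|^2\le e^{n(\theta_-R-2\mu)}\le e^{-n\mu}.
$$
At the end, use $\|\Xi\|^2\le e^{n(U_0+\mu)}$ on the left edge and the second bound of (16) on the right edge. This gives $\|\Xi(\mathbf t_J(\theta_+))\|^2\le e^{-n\mu}$.

So $\Xi$ starts near $\xi$, ends near zero, and changes by $o(1)$ in between. Hence $\|\xi\|\to0$ and $P_{\rm det}\to0$. ∎

## VII. Conclusion

For a thermal-loss link whose output changes to a displaced thermal state, the optimal delay without feedback is
$$
\bar\tau^\star(\gamma,\gamma^{-a})\sim\frac{\log\gamma}{C(a)} .
$$
The passive limit holds exactly when $a\ge a_*$. Below this exponent, a probe that is almost always empty shortens the delay by a constant factor. In finite dimensions, with $\rho$ invertible, condition (3) identifies the channels for which no such gain exists.

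These are asymptotic limits. They assume exactly known parameters, a noiseless idler and collective measurements. We have not treated feedback, or the sensitivity of the interference to errors in the model.

## Appendix

### A. The variational problem

*Proof of Lemma 1.* The two components can be treated separately.

For the first, let $u_i^*(p)=\sup_t[2\operatorname{Re}(pt)-u_i(t)]$. The functional $p\mapsto\int u^*(p)\,d\omega_\theta$ is convex and continuous on $L^2(\omega_\theta)$, and its conjugate is $t\mapsto\int u(t)\,d\omega_\theta$.

Map the strip to the disc, with $\theta$ going to the origin. Under the pairing $2\operatorname{Re}\int pt\,d\omega_\theta$, the annihilator of the bounded analytic functions vanishing at $\theta$ is the Hardy space $H^2$. A function of finite cost is bounded by one. Fenchel duality [19] therefore gives
$$
\inf_{p(\theta)=0}\int u^*(p)\,d\omega_\theta=-\Psi_{\rm th}(\theta),
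$$
and shows that the minimum in (1) is attained. Replacing a minimizer $t$ by $(1-\kappa)t+\kappa t_0$ gives the compactness in (a). By convexity, the cost grows by at most $O(\kappa)$.

For the second component, put $x=e^{-\beta}$ and $\zeta=x^{(z+\theta)/2}$, and define
$$
t'(z)=\frac{\sqrt\eta\,(1-\zeta)}{1-\eta\zeta},\qquad
\hat p(z)=\frac{\sqrt\eta\,(1-x^\theta/\zeta)(1-\eta\zeta)}{(1-\eta)(1-\eta x^\theta)} .
$$
We have $r^2=(1-\eta)/(1-\eta x)$, $s^2=xr^2$ and $t_0=\sqrt\eta(1-x)/(1-\eta x)$. Hence $\ell(t')=\sqrt{\eta/x}\,(x-\zeta)/(1-\eta\zeta)$. On the edge $\operatorname{Re}z=i$, where $i\in\{0,1\}$, we have $|\zeta|^2=x^{i+\theta}$. Substitution gives
$$
e^{-v_i(t')}=\frac{x^{i}(1-\eta)(1-\eta x^\theta)}{|1-\eta\zeta|^2},\qquad \frac{\partial v_i}{\partial t'}=\hat p ,
$$
where the derivative is the Wirtinger derivative.

The first identity shows that the boundary values stay in compact subsets. Since $\log|1-\eta\zeta|$ is harmonic, it also gives $\int v(t')\,d\omega_\theta=\chi(\theta)$. The second identity gives $v_i^*(\hat p)=2\operatorname{Re}(\hat pt')-v_i(t')$. Since $\hat p(\theta)=0$, it follows that $\int v^*(\hat p)\,d\omega_\theta=-\chi(\theta)$. Taking $p'=|\Delta|^2\hat p$ completes the proof. ∎

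By Fenchel's inequality, this computation also shows that $\chi(\theta)$ is the minimum of $\int v(t')\,d\omega_\theta$ over bounded analytic $t'$.

*Proof of Theorem 3.* We have $U_0\ge0$ and $U_1\ge D$. Using also the constant function $(t_0,t_0)$, we get
$$
\theta D\le\Psi(\theta)\le\theta D+(1-\theta)U_0(t_0,t_0).\tag{17}
$$
Here $U_0(t_0,t_0)<D$, because $1-t_0^2>s^2$ and $D>0$. Letting $\theta\to1$ gives $C(a)\ge D$. By (2), the inequality is strict exactly when
$$
a<a_*:=\sup_{0<\theta<1}\frac{\Psi(\theta)-\theta D}{(1-\theta)D},
$$
and (17) gives $0\le a_*<1$.

Always $\Psi_{\rm th}(\theta)\ge\theta d(s^2)$. Equality forces a minimizer to equal $t_0$ on the right edge, hence everywhere. So equality holds exactly when $u_0(t_0)=0$. This means $N_1/(N_1+1)\le1-t_0^2$, which is $N_1\le N_*$.

The function $\chi$ is strictly concave, with $\chi(0)=0$ and $\chi(1)=-\log s^2$. Therefore
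$$
\sup_\theta\frac{\chi(\theta)-\theta\chi(1)}{1-\theta}=\chi(1)-\chi'(1)>0 .
$$
These facts prove parts 1 and 2.

For part 3, (17) gives $\Psi\le D$, so $C(a)\le D/a$. The definitions give $u_i\ge N_1v_i-g(N_1)$, so
$$
\Psi(\theta)\ge(N_1+|\Delta|^2)\chi(\theta)-g(N_1).
$$
Let $\eta\to1$ with $\beta$ fixed. For each fixed $\theta>0$, both the right side and $D$ equal $(N_1+|\Delta|^2)\log\frac1{1-\eta}+O(1)$. Hence $\liminf C(a)/D\ge1/(\theta+(1-\theta)a)$. Now let $\theta\to0$. ∎

### B. Proof of Theorem 4

Let $V$ be a dilation of $\mathcal N_0$. Regard $V\varphi$ as an operator $V_\varphi$ from environment to output, so that $\mathcal N_0(|\varphi\rangle\langle\varphi'|)=V_\varphi V_{\varphi'}^\dagger$. Write $V_0=\rho^{1/2}J$ with $JJ^\dagger=1$. Then
$$
V_\varphi J^\dagger=L_\varphi\rho^{1/2},\qquad V_\varphi-L_\varphi V_0=V_\varphi(1-J^\dagger J).\tag{18}
$$
Complex powers are taken on supports. The analytic families below resemble those used for rotated recovery maps [20].

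**If (3) holds.** The passive delay is achievable by [4]. For the converse, fix $R>D$ and make the reduction of Section VI-A. Define
$$
F(z)\varphi=L_\varphi\,\rho^{z/2}\sigma^{(1-z)/2}.
$$
On the left edge, $F$ is a contraction by (3). On the right edge, (18) shows that it is $V$ followed by a contraction on the environment. By the three-lines theorem, $\|F(\theta)\|\le1$ and
$$
\|\Lambda^{1/2}F(\theta)^{\otimes n}\psi\|\le(n/\gamma)^{\theta/2}.
$$
The norm of $F(\theta)|0\rangle$ and its inner product with $\sigma^{1/2}$ both equal $1-\theta D/2+O(\theta^2)$. Take $\theta=\lambda/n$ with $\lambda>0$ fixed. Then
$$
F(\theta)^{\otimes n}\psi=e^{-\lambda D/2}(\sigma^{1/2})^{\otimes n}\otimes\psi_0+o(1).
$$
Hence $\limsup P_{\rm det}\le e^{-\lambda(R-D)}$. Since $\lambda$ is arbitrary, $P_{\rm det}\to0$.

**If (3) fails.** Since $L_{|0\rangle}=1$, there are a unit vector $\varphi\perp|0\rangle$ and a real $y_0$ such that $L=L_\varphi$ satisfies one of the following:

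- $\operatorname{Tr}\sigma_{y_0}L\ne0$. Put $A=\overline{\operatorname{Tr}\sigma_{y_0}L}\cdot1$.
- $\operatorname{Tr}\sigma_{y_0}L=0$ and $\operatorname{Tr}\sigma_{y_0}L^\dagger L>1$. Put $A=L^\dagger$.

In both cases the bounded continuous function
$$
\Gamma(y)=\operatorname{Re}\operatorname{Tr}\sigma_yAL-\big(\operatorname{Tr}\sigma_yAA^\dagger-|\operatorname{Tr}\sigma_yA|^2\big)^{1/2}
$$
is positive at $y_0$.

For small $\theta>0$, write the polar decomposition as $\sigma^{1/2}\rho^{\theta/2}=O\,(Z\tau)^{(1+\theta)/2}$, with $O$ unitary, $\tau$ a state and $Z>0$. As $\theta\to0$ we have $\tau\to\sigma$. Also $Z=1-\theta D+o(\theta)$, because the sandwiched Rényi divergence tends to $D$ at order one [21].

For a linear map $W$ from inputs to operators on the output space, define
$$
\mathcal G_z(W)=\operatorname{Tr}\Big[O\,\tau^{(1+z)/2}\rho^{-z/2}\big(W_0+h(z)A(W_\varphi-LW_0)\big)\Big],\qquad
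h(z)=\kappa(\theta^2-z^2)e^{b(z-iy_0)^2},
$$
with $\kappa,b>0$. Then $\mathcal G_\theta=Z^{-(1+\theta)/2}\mathcal G_*$, where $\mathcal G_*(W)=\operatorname{Tr}\sigma^{1/2}W_0$.

On the left edge, let $\|\mathcal G_z\|$ be the supremum of $|\mathcal G_z(W)|$ over all contractions $W$. On the right edge, take the supremum over those $W$ that consist of $V$ followed by a contraction on the environment. Both are trace norms, so they are multiplicative under tensor products.

At $z=iy$ we have $h>0$. The norm is the trace norm of a matrix with two columns $g_0,g_1$, which equals $(\|g_0\|^2+\|g_1\|^2+2\|g_0\wedge g_1\|)^{1/2}$. Expanding in $h$ gives
$$
\|\mathcal G_{iy}\|=1-h(iy)\big(\Gamma(y)+o(1)\big)+O(h^2),
$$
where $o(1)\to0$ uniformly in $y$ as $\theta\to0$.

On the right edge, (18) shows that the perturbation and $V_0$ are supported on orthogonal parts of the environment. Hence $\|\mathcal G_{1+iy}\|=1+O(|h|^2)$.

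The densities of $\omega_\theta$ on the left and right edges are $\sin\pi\theta/[2(\cosh\pi y\mp\cos\pi\theta)]$. Dominated convergence gives
$$
\limsup_{\theta\to0}\frac1\theta\int\log\|\mathcal G_z\|\,d\omega_\theta\le-\kappa\int\Gamma(y)\,\frac{\pi y^2e^{-b(y-y_0)^2}}{2(\cosh\pi y-1)}\,dy+O_b(\kappa^2).
$$
This is negative if we choose $b$ large and then $\kappa$ small. Thus there are $\theta$, $R>D$ and $\mu>0$ with
$$
\frac{1+\theta}{2}\log Z+\int\log\|\mathcal G_z\|\,d\omega_\theta\le-\frac{\theta R}{2}-(1-\theta)\mu .
$$

As in Lemma 2, multiply $\mathcal G_z^{\otimes m}$ by a suitable bounded analytic scalar function and apply Poisson's formula. This gives $\mathcal G_*^{\otimes m}=\mathcal G^{\rm L}+\mathcal G^{\rm R}$. The left-edge norm of $\mathcal G^{\rm L}$ is at most $e^{-m\mu}$, and the right-edge norm of $\mathcal G^{\rm R}$ is at most $e^{-mR/2}$.

By the singular value decomposition, $\mathcal G^{\rm L}(W)=\langle\zeta'|W|\psi'\rangle$, where $\psi'$ is a unit signal–idler vector and $\|\zeta'\|\le e^{-m\mu}$. Add to the idler a new orthogonal level $|\emptyset\rangle$. With $\varepsilon=e^{-m\mu}$, put
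$$
\psi=\sqrt{1-\varepsilon}\,|0\rangle|\emptyset\rangle+\sqrt\varepsilon\,\psi',\qquad
\zeta=\frac{(\sigma^{1/2})^{\otimes m}|\emptyset\rangle}{\sqrt{1-\varepsilon}}-\frac{\zeta'}{\sqrt\varepsilon}.
$$
Then $\mathcal G^{\rm R}(W)=\langle\zeta|W|\psi\rangle$.

Let $\tilde\sigma$ be the marginal of $\zeta$ on outputs and idler, and let $\tilde\rho$ be the pre-change output of $\psi$. The operator $\tilde\sigma$ is within $o(1)$ in trace norm of the post-change output. By Uhlmann's theorem, $\|\tilde\sigma^{1/2}\tilde\rho^{1/2}\|_1\le e^{-mR/2}$. Fix $R'\in(D,R)$. The inequality of Audenaert et al. [22] provides an effect $\Lambda$ with
$$
\operatorname{Tr}\tilde\sigma(1-\Lambda)+e^{mR'}\operatorname{Tr}\tilde\rho\Lambda\le e^{mR'/2}\operatorname{Tr}\tilde\sigma^{1/2}\tilde\rho^{1/2}\to0 .
$$

Use this probe and test on independent blocks of length $m$, and stop after $M$ consecutive acceptances. Choose $M$ with $MR'/(M+1)>D$, and let $m=\lceil\log\gamma/(MR')\rceil$.

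Before the change, any given $M$ blocks all accept with probability at most $1/\gamma$, so $\mathbb E_\infty T\ge\gamma$ for large $\gamma$. After the change, each full block accepts with probability $1-o(1)$, so the delay is at most $(M+1)m(1+o(1))$. The budget is $O(e^{-m\mu})$, which is below $\gamma^{-a}$ for large $\gamma$ whenever $a<\mu/(MR')$. ∎
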